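# Co-adaptive learning over a countable space with nonsummable mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

In co-adaptive learning, a decoder and its user adjust to each other. Rabadi (2016) gave a test for whether this beats a fixed decoder over $T$ rounds. Its margin has order $M_T\sqrt T$, where $M_T$ is a sum of mixing coefficients of the user's intentions. If these coefficients decay like $k^{-\alpha}$ at lag $k$, with $\alpha<1$, then $M_T$ grows like $T^{1-\alpha}$. We prove that $M_T$ can be replaced by a constant whenever $\alpha>(1+\sqrt{17})/8\approx0.6404$. We also prove that this is impossible whenever $\alpha<(3-\sqrt3)/2\approx0.6340$. These results locate the critical decay exponent for Gaussian concentration of Hamming-Lipschitz functions to within $0.007$. In particular, summability of the coefficients is not needed, and square summability is not enough.

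## 1 Introduction

A person $\mathcal B$ who controls a prosthesis, or queries a search engine, acts through a decoder $\mathcal A$ that may itself be learning. To judge whether the decoder's learning helps, one compares the observed loss with the loss that a fixed decoder would have produced. The second loss is unobserved and depends on a correlated sequence of intentions, so the comparison needs a concentration inequality for dependent variables.

Rabadi (2016) used the inequality of Kontorovich and Ramanan (2008), which sums the influence of one intention over all later times. Related bounds are due to Marton (1998), Rio (2000), Samson (2000) and Chazottes et al. (2007). Paulin (2015), Kontorovich and Raginsky (2017) and Li (2026) allow blocks, other couplings or other influence matrices. To our knowledge, none of these gives a margin of order $\sqrt T$ for all Lipschitz functions from a nonsummable bound on the mixing coefficients. For partial sums of stationary sequences, Peligrad, Utev and Wu (2007) go beyond summability by a dyadic martingale decomposition. We also work scale by scale, but the loss of the best encoder in hindsight is not a partial sum, and this changes the answer.

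Section 2 removes the growing factor from Rabadi's margin for a range of nonsummable rates. Section 3 shows that this range is nearly the largest possible.

### 1.1 Formalization of the learning problem

The intentions form a random sequence $Y=(Y_1,\dots,Y_T)$ in $\mathcal Y$. At time $t$, $\mathcal B$ uses an encoder $g_t:\mathcal Y\to\mathcal Z$ from a class $\mathcal G$, and $\mathcal A$ uses a decoder $h_t:\mathcal Z\to\mathcal Y$. The output is $\hat y_t=h_t\circ g_t(\hat y_{t-1})$. The total loss is $\hat L_T=\sum_tL_{\mathcal B}(\hat y_t,Y_t)$, where $L_{\mathcal B}\ge0$.

Fix a decoder $\tilde h$ and a nonempty set $\Gamma$ of encoder strategies, for example $\mathcal G^T$. A strategy $g'\in\Gamma$ produces outputs $\tilde y_t=\tilde h\circ g'_t(\tilde y_{t-1})$. Put
$$
\psi_{g'}(y)=\sum_{t=1}^TL_{\mathcal B}(\tilde y_t,y_t),\qquad \Psi=\inf_{g'\in\Gamma}\psi_{g'},\qquad R_T=\hat L_T-\Psi(Y).
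$$
Co-adaptation wins when $R_T<0$.

### 1.2 Assumptions

For $i<j$, let $\bar\eta_{ij}$ be the supremum of
$$
\big\|\mathcal L(Y_{\ge j}\mid Y_{\le i}=yw)-\mathcal L(Y_{\ge j}\mid Y_{\le i}=yw')\big\|_{\rm TV}
$$
over prefixes of positive probability that differ only in their last letter. We assume the following.

1. $\mathcal Y$ is countable.
2. Each $\psi_{g'}$ is $\ell_{\mathcal B}$-Lipschitz for the Hamming metric $d_H$. The same then holds for $\Psi$.
3. $Y$ is *$(A,\alpha)$-mixing*: $\bar\eta_{ij}\le A(j-i)^{-\alpha}$ for all $i<j$, where $A\ge1$.

The first two assumptions are Rabadi's, and the third specifies a rate. Stationarity is not assumed.

### 1.3 Preliminaries

Let $M_T=\max_i(1+\sum_{j>i}\bar\eta_{ij})$. We recall the earlier inequality for comparison only.

**Theorem 1** (Kontorovich and Ramanan, 2008). *If $f:\mathcal Y^T\to\mathbb R$ is $1$-Lipschitz and $u>0$, then $\Pr[|f-\mathbb Ef|\ge u]\le2\exp(-u^2/(2TM_T^2))$.*

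Rabadi's test is
$$
\hat L_T+\ell_{\mathcal B}M_T\sqrt{2T\log(2/\delta)}<\sum_{t=1}^T\varepsilon_t,
$$
where we read his expected minimal loss as $\varepsilon_t=\mathbb E\inf_{g\in\mathcal G}\mathbb E[L_{\mathcal B}(\tilde h\circ g(\tilde y_{t-1}),Y_t)\mid Y_{<t}]$.

We use $\mathbb E\Psi$ on the right. If $\Gamma$ is a single strategy that chooses $g'_t$ from the past, then $\mathbb E\Psi\ge\sum_t\varepsilon_t$, so our theorem also holds with his benchmark. For a minimum in hindsight, the change is necessary. With independent fair bits, constant encoders, the identity decoder and zero-one loss, $\sum_t\varepsilon_t=T/2$ while $\Psi=0$.

Call $X$ *$v$-subgaussian* if $\mathbb Ee^{\lambda X}\le e^{\lambda^2v^2/2}$ for all real $\lambda$. We use four standard facts.

- A centered variable bounded by $v$ is $v$-subgaussian.
- The constants $v$ add under arbitrary sums.
- Their squares add when each term is subgaussian conditionally on the past.
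- If $X$ is $v$-subgaussian and $\Pr[E]=q$, then $|\mathbb E[X1_E]|\le vq\sqrt{2\log(1/q)}$, by Jensen's inequality on $E$.

## 2 Theoretical analysis under nonsummable mixing

**Theorem 2.** *Let the assumptions hold with $\alpha>(1+\sqrt{17})/8$. There is a constant $C=C(A,\alpha)$ such that $f(Y)-\mathbb Ef(Y)$ is $C\sqrt T$-subgaussian for every $1$-Lipschitz $f$. Consequently, for $0<\delta<1$, with probability at least $1-\delta$,*
$$
\hat L_T+C\ell_{\mathcal B}\sqrt{2T\log(1/\delta)}<\mathbb E\Psi\quad\Longrightarrow\quad R_T<0 .
$$

The proof bounds the best concentration constant by a constant plus half of itself.

We may assume $\alpha\le2/3$. Since $4\alpha^2-\alpha-1>0$, we can fix $\kappa$ and $\vartheta$ with
$$
\frac{1-\alpha}{4\alpha}<\kappa,\qquad \kappa+\frac12<\vartheta<\alpha .
$$
In this section, constants in $\lesssim$ and $O(\cdot)$ depend only on $A$ and $\alpha$.

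Let $\sigma\ge1$ be the least number such that every centered $1$-Lipschitz function of every $(A,\alpha)$-mixing sequence of length $n\le T$ is $\sigma\sqrt n$-subgaussian. It is finite, since $\sigma\le\sqrt T$.

Fix such a sequence and extend it by a constant letter. Let $\mathcal F_i$ be its natural filtration, $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_i]$, and $\Delta X_i=X_i-X_{i-1}$. Conditioning on a prefix and truncating both preserve the mixing bound. So, given $\mathcal F_i$, centered $1$-Lipschitz functions of $Y_{(i,j]}$ are $\sigma\sqrt{j-i}$-subgaussian.

For $i<t$, let $P_i^t$ be the law of $Y_{\ge t}$ given $\mathcal F_i$, and write $\langle\phi,P\rangle=\int\phi\,dP$. Assumption 3 gives
$$
|\langle\phi,\Delta P_i^t\rangle|\le2A(t-i)^{-\alpha}\|\phi\|_\infty. \tag{1}
$$

**Lemma 3.** *Let $f$ be $1$-Lipschitz.*

*(a) If $f$ depends only on $Y_{[t,u]}$ and $i<t\le u$, then*
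$$|\langle f,\Delta P_i^t\rangle|\lesssim\sigma(t-i)^{-\alpha}\sqrt{(u-i)\log(2(t-i))}.$$

*(b) If $f$ depends only on $Y_{\le i+m}$, with $m\geq1$, then*
$$|\Delta\mathbb E_if|\lesssim K_m:=\sigma m^{(1-\alpha)/2}\sqrt{\log(2m)}.$$

*Proof.* (a) Suppose first that $A(t-i)^{-\alpha}\le1/2$. Fix $Y_{<i}$ and two values of $Y_i$, and couple the two laws of $Y_{\ge t}$ maximally. They disagree on an event $E$ of probability $q\le A(t-i)^{-\alpha}$. The resulting values $X,X'$ of $f$ satisfy
$$
(1-q)(\mathbb EX-\mathbb EX')=\mathbb E[(X-\mathbb EX)1_E]-\mathbb E[(X'-\mathbb EX')1_E].
$$
Each term on the right is at most $\sigma q\sqrt{2(u-i)\log(1/q)}$ in absolute value. This is increasing in $q\le1/2$, which gives the bound. In the remaining case $t-i=O(1)$. Freezing the first $O(1)$ arguments of $f$ at a fixed letter changes $f$ by $O(1)$ and reduces to the first case.

(b) Fix $Y_{<i}$. Let $f_d$ be $f$ with coordinates $i,\dots,i+d-1$ frozen, and let $D=\lceil\sqrt m\rceil$. The term $f-f_1$ contributes at most $2$. By (1), $f_d-f_{d+1}$ contributes $O(d^{-\alpha})$ for $1\le d<D$. By (a), $f_D$ contributes $O(K_m)$. The sum is $O(K_m)$. ∎

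For adapted random functions $\phi_i$ and $P_i=P_i^t$, we have the product rule
$$
\Delta\langle\phi_i,P_i\rangle=\langle\Delta\phi_i,P_{i-1}\rangle+\langle\phi_{i-1},\Delta P_i\rangle+\langle\Delta\phi_i,\Delta P_i\rangle. \tag{2}
$$
For a $1$-Lipschitz $f$ and a deterministic tail $z$, set $f_i^t(z)=\mathbb E_if(Y_{<t},z)$. With $\phi_i=f_i^t$, the first two terms of (2) are martingale differences. By (1) and Lemma 3(b), the absolute values of the third term sum to $O(K_mm^{1-\alpha})$ over $t-2m<i<t$. Since $\langle f_{t-1}^t,P_{t-1}^t\rangle=\mathbb E_{t-1}f$, it follows that
$$
|\mathbb E_if-\langle f_i^t,P_i^t\rangle|\lesssim K_mm^{1-\alpha}\qquad(t-2m\le i<t). \tag{3}
$$

The next lemma trades the increments of a Doob martingale for smaller ones, at the price of a uniform error.

**Lemma 4.** *If $f$ is a $1$-Lipschitz function of $Y_{\le s+k}$, there is a martingale $(N_i)_{s\le i\le s+k}$ with*
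$$
|\Delta N_i|\lesssim\sigma k^\kappa,\qquad|N_i-\mathbb E_if|\lesssim\sigma k^{\kappa+1/2}.
$$

*Proof.* Let $m=\lceil k^{1/(2\alpha)}\rceil$, so that $K_m\lesssim\sigma k^\kappa$. Cover $(s,s+k]$ by consecutive blocks $(u,u+m]$. Start from $N_s=\mathbb E_sf$. On the block $(u,u+m]$, take $t=u+2m$ and $\phi_i=f_i^t$, and let $\Delta N_i$ be the sum of the first two terms of (2).

The first term is $O(K_m)$ by Lemma 3(b). The second is $O(\sigma m^{-\alpha}\sqrt{k\log(2m)})=O(K_m)$ by Lemma 3(a). By (3) and the bound on the third term, $N_i-\mathbb E_if$ varies by $O(K_mm^{1-\alpha})$ over a block. There are $O(k/m)$ blocks, so the total error is $O(K_mkm^{-\alpha})=O(K_m\sqrt k)$. ∎

Define the martingale differences $d_i^t=\langle f_{i-1}^t,\Delta P_i^t\rangle$. They measure the effect of $Y_i$ on $f$ through the coordinates from $t$ onward.

**Lemma 5.** *Let $f$ be $1$-Lipschitz, $t=s+2k$ and $t'\in\{s+3k,s+4k\}$. Given $\mathcal F_s$, the sum $X=\sum_{s<i\le s+k}(d_i^t-d_i^{t'})$ is $v_k\sqrt k$-subgaussian, where*
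$$v_k\lesssim\min(k,\sigma k^{\vartheta-\alpha}).$$

*Proof.* Write $P_i=P_i^t$ and $\varphi_i(z)=f_i^t(z)-f_i^{t'}(z_{\ge t'})$. Then $X=\sum_i\langle\varphi_{i-1},\Delta P_i\rangle$ and $|\varphi_i|\le2k$, so (1) gives $v_k\lesssim k$. We may therefore assume that $k$ exceeds a large constant. Put
$$
K=\sigma k^\kappa,\qquad\theta=\sigma k^\vartheta,\qquad B=Kk^{1-\alpha}.
$$
The ratio $K\sqrt k/\theta$ is a negative power of $k$ and does not depend on $\sigma$.

*Step 1: large values of $\varphi_i$ have small mass.* We claim that
$$
\langle(|\varphi_i|-\theta)_+,P_i\rangle\lesssim B\qquad(s\le i\le s+k). \tag{4}
$$
Fix $Y_{\le i}$ and let $Z=Y_{\ge t'}$. For each fixed $z'$, the function $\varphi_i(Y_{[t,t')},z')$ is $1$-Lipschitz. By (3), applied to $f(\cdot,z')$, its conditional mean is $O(K_kk^{1-\alpha})$. This is $O(K\sqrt k)$, because $3(1-\alpha)/2<0.55<\kappa+1/2$. Lemma 4 thus gives martingales $N^{z'}$, with increments $O(K)$, such that
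$$
|\varphi_i(Y_{\ge t})|\le\Big|\sum_{i<j<t'}\Delta N_j^Z\Big|+O(K\sqrt k).
$$

Substituting the random $Z$ creates a drift $a_j=\mathbb E[\Delta N_j^Z\mid\mathcal F_{j-1},Z]$. Let $\epsilon_j(z')$ be its sign when $Z=z'$. Each $N^{z'}$ is a martingale, so
$$
\mathbb E_{j-1}|a_j|=\mathbb E_{j-1}\langle\epsilon_j\Delta N_j,P_j^{t'}\rangle=\mathbb E_{j-1}\langle\epsilon_j\Delta N_j,\Delta P_j^{t'}\rangle\lesssim K(t'-j)^{-\alpha}.
$$
Hence $\mathbb E_i\sum_j|a_j|\lesssim B$.

The sum $S=\sum_j(\Delta N_j^Z-a_j)$ has martingale increments $O(K)$ in the filtration enlarged by $Z$, so it is $O(K\sqrt k)$-subgaussian. Therefore, for some constant $c>0$,
$$\mathbb E_i(|S|-\theta/2)_+\lesssim K\sqrt k\exp(-ck^{2\vartheta-2\kappa-1})\lesssim B.$$
The remaining $O(K\sqrt k)$ term is at most $\theta/2$, which proves (4).

*Step 2: summation by parts.* For each $z$, $\varphi_i(z)$ is the Doob martingale of a $2$-Lipschitz function of $Y_{<t'}$. Lemma 4 gives new martingales $N_i(z)$ with $|\Delta N_i|\lesssim K$ and $|N_i-\varphi_i|\lesssim K\sqrt k$.

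Let $\chi$ be the odd function whose derivative is $0$ on $[0,3\theta]$, is $1$ on $[4\theta,\infty)$, and is linear in between. Then
$$
|\varphi_i-\chi(N_i)|\le5\theta,\qquad|\chi(N_i)|\le(|\varphi_i|-\theta)_+ .
$$
Write $\Delta\chi(N_i)=\chi'(N_{i-1})\Delta N_i+r_i$, where $|r_i|\lesssim K^2/\theta$. Both terms vanish unless $|\varphi_{i-1}|>2\theta$. By (4), that event has $P_{i-1}$-probability $O(B/\theta)$.

Applying (2) to $\chi(N_i)$ gives $X=\sum_i\mu_i+R$, where
$$
\begin{aligned}
\mu_i&=\langle\varphi_{i-1}-\chi(N_{i-1}),\Delta P_i\rangle-\langle\chi'(N_{i-1})\Delta N_i,P_{i-1}\rangle,\\
R&=\Big[\langle\chi(N_i),P_i\rangle\Big]_{i=s}^{s+k}-\sum_i\langle\Delta\chi(N_i),\Delta P_i\rangle-\sum_i\langle r_i,P_{i-1}\rangle.
\end{aligned}
$$
The $\mu_i$ are martingale differences. Using (1), (4) and $K^2k\le\theta^2$, we get
$$
|\mu_i|\lesssim\theta k^{-\alpha}+\frac{KB}\theta\lesssim\theta k^{-\alpha},\qquad
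|R|\lesssim B+Kk^{1-\alpha}+\frac{kK^2B}{\theta^2}\lesssim\theta k^{-\alpha}\sqrt k .
$$
Also $\mathbb E_sR=0$, since $X$ and $\sum_i\mu_i$ are conditionally centered. Both parts of $X$ are therefore $O(\theta k^{-\alpha}\sqrt k)$-subgaussian. ∎

*Proof of Theorem 2.* Let $f$ be a $1$-Lipschitz function of our sequence of length $n\le T$. We have $|\mathbb E_if-\langle f_{i-1}^{i+1},P_i^{i+1}\rangle|\le1$. Subtracting the conditional mean given $\mathcal F_{i-1}$ shows that $\Delta\mathbb E_if-d_i^{i+1}$ is a martingale difference bounded by $2$.

For $k=1,2,4,\dots$, let $(s,s+k]$ be the dyadic block containing $i$, and put $t_k(i)=s+2k$. Then $t_1(i)=i+1$, and $t_{2k}(i)\in\{s+3k,s+4k\}$ is constant on the block. Since $d_i^t=0$ for $t>n$,
$$
f-\mathbb Ef=\sum_{i\le n}(\Delta\mathbb E_if-d_i^{i+1})+\sum_{\substack{k<n\\k\text{ dyadic}}}\ \sum_i\big(d_i^{t_k(i)}-d_i^{t_{2k}(i)}\big).
$$
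At scale $k$, at most $2n/k$ blocks contribute. By Lemma 5, the inner sum is $v_k\sqrt{2n}$-subgaussian. Taking the supremum over lengths, laws and functions gives
$$
\sigma\le2+C_1\sum_{k\text{ dyadic}}\min(k,\sigma k^{\vartheta-\alpha}),
$$
with $C_1=C_1(A,\alpha)$. Choose a dyadic $k_*$ with $C_1\sum_{\text{dyadic }k\ge k_*}k^{\vartheta-\alpha}\le1/2$. Then $\sigma\le C:=4+2C_1k_*$, whatever $T$ is.

Finally, if the test is passed and $R_T\ge0$, then $\Psi<\mathbb E\Psi-C\ell_{\mathcal B}\sqrt{2T\log(1/\delta)}$. By Chernoff's bound, this has probability at most $\delta$. ∎

Processes with $\bar\eta_{ij}=(j-i)^{-\alpha}$ exist (Kontorovich, 2007, Theorem 2.7). For these, at $\alpha=0.65$, Theorem 2 reduces the margin from order $T^{0.85}$ to order $T^{1/2}$, the order for independent intentions.

For additive functions $f=\sum_tf_t(y_t)$, any $\alpha>1/2$ suffices. To see this, define $\sigma$ using additive functions only. Then $\varphi_i$ depends only on $z_{[t,t')}$, so Lemma 3(a) gives $v_k\lesssim\sigma k^{1/2-\alpha}\sqrt{\log(2k)}$, and the proof ends as before. The next section shows that the exponent $1/2$ is wrong for the best encoder in hindsight.

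## 3 A lower bound for the co-adaptive learning problem

**Theorem 6.** *Let $0<\alpha<(3-\sqrt3)/2$. There are $A,c>0$ such that, for every large $T$, some learning problem satisfies the assumptions with $\ell_{\mathcal B}=1$ and $\Gamma=\mathcal G^T$, and has*
$$
\hat L_T+T^{1/2+c}<\mathbb E\Psi\ \text{ surely},\qquad\Pr[R_T\ge0]\ge1/3 .
$$
*In particular, $\operatorname{Var}\Psi\ge T^{1+2c}/3$.*

We will build a mixing sequence carrying a random bit that survives far more than $\sqrt T$ changes of letters. Two borrowed ideas enter. One is evaluation along coalescing pointers, which reads each input with small probability (Benjamini, Schramm and Wilson, 2005). The other is nested encryption (Chaum, 1981), here with one-time pads.

We may assume $\alpha>1/2$. In this section $n$ is a large parameter, and *negligible* means $O(n^{-p})$ for every $p$. A random word is *mixing* if $\bar\eta_{ij}\lesssim(j-i)^{-\alpha}$. All alphabets are finite. Lengths, implied constants and negligible bounds never depend on the alphabets.

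### 3.1 Channels, locks and readers

A **channel of strength $S$** provides the following for any finite nonempty sets $\Omega,\mathcal M$:

- sets of words $D_m$, for $m\in\mathcal M$, at mutual distance at least $S$;
- on one probability space, a uniform $\omega\in\Omega$, an event $G$ with negligible complement, and a mixing word $W^\tau$ for each *table* $\tau:\Omega\to\mathcal M$.

We require that, on $G$, the word $W^\tau$ lies in $D_{\tau(\omega)}$ and depends on $\tau$ only through $\tau(\omega)$.

A **lock of strength $S$** provides a random word for each finite abelian group. Certain letters, the *keys*, are independent and uniform on the group. The key positions are divided into *classes*, and neither the positions nor the classes depend on the group. We require two properties.

- **(L1)** For $i<j$, the conditional laws given two prefixes of length $i$ that differ only at $i$ can be coupled so that all keys after $i$ agree, and the tails from $j$ agree except with probability $O((j-i)^{-\alpha})$.
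- **(L2)** There is a set of *regular* words whose complement has negligible probability. Any two regular words at distance less than $S$ agree on at least one key in every class.

Concatenating $u$ independent copies of a lock, with corresponding classes merged, gives a lock of strength $uS$, provided $u$ is polynomially bounded. Indeed, two words at distance less than $uS$ are at distance less than $S$ in some copy.

We combine channels and locks as follows. Let $V$ be a concatenation of independent pieces, each either a lock or a single *plain* letter. A **reader** has a finite set $\Xi$ of seeds, and each seed specifies one class in every lock. The reader visits some pieces from right to left and then outputs a message from a finite set. Each move, and the message, is determined by the seed and the plain letters already visited.

Going from left to right, assign to each lock $\Lambda$ a group $\mathbb G_\Lambda$. Take it large enough to encode injectively all messages and all texts that earlier locks can produce in the procedure below. Use $\Lambda$ with the group $\mathbb G_\Lambda^\Xi$, so that each key $\zeta$ has one coordinate $\zeta(\xi)$ for each seed.

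For a seed $\xi$, start with the message as the text. Pass through the visited locks from left to right. At $\Lambda$, replace the current text $u$ by
$$
\big(\text{position of }\Lambda,\ \text{chosen class},\ (u+\zeta(\xi))_{\zeta\text{ in that class}}\big).
$$
Let $\tau_V(\xi)$ be the pair consisting of $\xi$ and the final text. Append to $V$ the words of $Q$ channels with table $\tau_V$ and independent randomness. Call the whole word $W$, and let $\xi_1,\dots,\xi_Q$ be the uniform elements of these channels. An outcome is *regular* if all locks are regular and all the channel events $G$ hold.

The reader *uses* position $i$ if it is a visited plain letter, or a key in the chosen class of a visited lock. Position $i$ is *exposed to $j$* if it is used and no visited lock lies entirely in $(i,j)$. This event depends only on the seed and the plain letters after $i$.

**Lemma 7.** *Suppose $W$ has length polynomial in $n$ and, for a uniform seed and all positions $i<j$,*
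$$
Q\Pr[i\text{ is exposed to }j]\lesssim(j-i)^{-\alpha}. \tag{5}
$$

*(a) The coupling in (L1) exists for $W$, with the plain letters in the role of keys. In particular, $W$ is mixing.*

*(b) Suppose the locks have strength at least $S$, and the channels at least $S/Q$. Then two regular outcomes whose words are at distance less than $S$ have, for some $q$, the same seed $\xi_q$ and the same message at that seed. This holds even if the two readers use different message functions into the same set.*

*Proof.* (a) If $i$ lies in a channel, use the mixing of that channel and the independence of the channels given $V$.

Now let $i$ lie in $V$. Give the two copies the same plain letters after $i$. If $i$ lies in a lock, couple that lock by (L1). Make all later locks identical, except those lying entirely in $(i,j)$, which we couple as follows.

Consider a seed $\xi$ for which $i$ is used but not exposed. The leftmost visited lock $\Lambda_\xi$ beginning after $i$ is the same in both copies and lies in $(i,j)$. Let $u,u'$ be the texts entering it. In that lock set
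$$\zeta'(\xi)=\zeta(\xi)+u-u'$$
for every key. Do this for every such seed, and leave all other key coordinates equal.

The shifts depend only on plain letters and on pieces up to the one containing $i$. They are therefore independent of the later locks, and the shifted keys remain independent and uniform. Complete each lock in $(i,j)$ from its conditional law given its keys. The second copy then has the correct law.

For each such seed, the texts agree from $\Lambda_\xi$ onward. For a seed that does not use $i$, they agree throughout. So the two tables differ only at seeds for which $i$ is exposed. Run the channels with the same randomness in both copies. Their words agree except with probability at most the left side of (5) plus a negligible term. Adding the failure probability in (L1) proves (a).

(b) In some channel $q$, the two words are at distance less than $S/Q$. They therefore carry the same seed and final text. The outer layer of this text names a lock and a class. By (L2), the two words share a key in that class. Subtracting it shows that the next inner texts agree. Repeating this shows that the messages agree. ∎

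### 3.2 Increasing the strength

Let $H(\beta)$ be the following statement: for all large $n$, there are a channel and a lock, each of length $O(n)$ and strength $n^\beta$, and the lock has $\gtrsim n^{1-\alpha\beta}$ classes.

The statement $H(0)$ holds. The channel is the single letter $\tau(\omega)$. The lock consists of $\lceil n\rceil$ independent keys, each in its own class.

**Lemma 8.** *There is $\gamma>0$, depending only on $\alpha$, with the following property. Suppose $H(\beta)$ holds with $0\le\beta\le1/2$, and let $\beta'=\beta+\gamma/3$. Then there are channels of length $O(n)$ and strength $n^{\beta'}$. If $\beta'\le1/2$, then $H(\beta')$ holds.*

*Proof.* *Step 1: auxiliary locks.* Put $\rho=(1-\alpha\beta)/(1-\beta)\in[1,2]$ and
$$
\Phi(\beta,u)=\frac{1-u}2+\rho(u-\beta)-\alpha u .
$$
This is affine in $u$. At $u=1$ it equals $1-\alpha-\alpha\beta\ge1-3\alpha/2>0$. At $u=1/(2\alpha)$ it equals
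$$
\frac1{2\alpha}\Big[(1-\alpha\beta)\frac{1-2\alpha\beta}{1-\beta}-\frac12\Big]\ge\frac1{2\alpha}\Big[(2-\alpha)(1-\alpha)-\frac12\Big]>0 .
$$
The first inequality holds because both factors are positive and decrease in $\beta$. The second is the hypothesis $\alpha<(3-\sqrt3)/2$. By compactness, we can fix an integer $r\ge40$ and $\gamma=1/r$ such that $\Phi\ge5\gamma$ for $0\le\beta\le1/2$ and $1/(2\alpha)-4\gamma\le u\le1+\gamma$.

Set $S=n^{\beta+\gamma}$ and $k_0=n^{1/(2\alpha)-4\gamma}$. For $k_0\le x\lesssim n$, let $n_0=(x/S)^{1/(1-\beta)}$. Then $n^{1/8}\le n_0\le x$ for large $n$. Concatenate $\lceil x/n_0\rceil$ locks given by $H(\beta)$ with parameter $n_0$. The result is a lock $\Lambda(x)$ of length $O(x)$ and strength $S$, with $b(x)\gtrsim(x/S)^\rho$ classes. Writing $x=n^u$, we obtain
$$
\frac{n^\gamma\sqrt{x/n}}{b(x)}\lesssim n^{\gamma+\rho\gamma-\Phi(\beta,u)}x^{-\alpha}\le(xn^{2\gamma})^{-\alpha}. \tag{6}
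$$

*Step 2: the new channel.* Let
$$w_0=\lceil\sqrt{k_0}\rceil,\qquad w_1=\dots=w_r=\lceil(n/k_0)^{\gamma/2}\rceil,\qquad x_l=(w_0\cdots w_l)^2.$$
Thus $x_r\asymp n$. A node of level $-1$ is a plain letter. A node of level $l\ge0$ consists of $\lceil w_l\log^2n\rceil$ consecutive rows, each of $w_l$ nodes of level $l-1$, followed by a lock $\Lambda(x_l)$. Its length is $x_ln^{o(1)}$. Let $V$ be one node of level $r$.

Put $\Omega_r=\Omega$ and $\Omega_{l-1}=\{1,\dots,w_l\}\times\Omega_l$. A node of level $l$ will have a value in $\Omega_l$. The value of each child is thus a pair, which we call a pointer and a payload. Plain letters are uniform on $\Omega_{-1}$ and are their own values.

The seed chooses, independently and uniformly, a class in each lock and a child in the last row of each node. To evaluate a node, the reader visits its lock and evaluates the chosen child. That child's pointer selects a child in the preceding row, which is evaluated next, and so on. The payload reached in the first row is the value of the node. The message is $\tau$ applied to the value of the root.

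For a fixed seed, induction on the level shows that the children of any node have independent uniform values. For a uniform seed, a node of level $l\ge0$ is therefore visited with probability $\sqrt{x_l/x_r}$, and a plain letter with probability $x_r^{-1/2}$.

Append $Q=\lceil n^\gamma\rceil$ channels given by $H(\beta)$. The total length is $O(n^{1+\gamma})$. We check (5) for the two kinds of used positions.

- A key in the lock of a level-$l$ node is used with probability $O(\sqrt{x_l/n}/b(x_l))$. It can be exposed only at distances up to $x_ln^{2\gamma}$, because the parent's lock is visited. For the root, that distance exceeds the total length. So (6) applies.
- A plain letter can be exposed only at distances up to $k_0n^\gamma$, because its level-$0$ lock is visited. Moreover, $Qx_r^{-1/2}\lesssim n^{\gamma-1/2}\le(k_0n^\gamma)^{-\alpha}$.

Hence the word is mixing.

Fix a reference seed and let $\omega$ be the root's value under it. This is uniform on $\Omega$. Under the reference seed, two distinct pointer paths in a level-$l$ node merge with probability $1/w_l$ at each step. So all paths from the last row merge, except with probability at most $w_l(1-1/w_l)^{w_l\log^2n-1}$, which is negligible.

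Let $G$ be the event that this merging occurs in every node and the outcome is regular. On $G$, induction on the level shows that no node's value depends on the seed. Every seed then has message $\tau(\omega)$, so the word depends on $\tau$ only through $\tau(\omega)$.

Let $D_m$ consist of all words arising on $G$, for any table, with $\tau(\omega)=m$. By Lemma 7(b), these sets are at mutual distance at least $S$. Since $S\ge(n^{1+\gamma})^{\beta'}$, renaming $n^{1+\gamma}$ as $n$ gives the required channel.

*Step 3: the new lock.* Suppose $\beta'\le1/2$. Put
$$
s=\lceil n^{\beta'}\rceil,\qquad v=\lceil n^{1-(1+\alpha)\beta'}\rceil,\qquad J=\max\big(2v,\lceil n^{1/(2\alpha)}/s\rceil\big),\qquad k=Js .
$$
Then $k_0\le k\lesssim n$, and
$$
vs/n\lesssim s^{-\alpha},\qquad s/n\lesssim k^{-\alpha}. \tag{7}
$$
The last bound holds because $1-\alpha\beta'$ and $1/(2\alpha)$ are both at most $(1-\beta')/\alpha$.

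A *cell* consists of $s$ plain letters, uniform on the prescribed group, followed by a lock made of $s$ independent keys in a single class. This small lock has strength $s$.

Let $w=\lceil(n/k)^\gamma\rceil$, and now put $x_l=kw^l$, so that $x_r\asymp n$. A level-$0$ node consists of $J$ cells followed by $\Lambda(x_0)$. A level-$l$ node consists of $w$ nodes of level $l-1$ followed by $\Lambda(x_l)$. Let $V$ be one node of level $r$.

The seed chooses, independently and uniformly, a path from the root to level $0$, a run of $v$ consecutive cells there, and a class in every lock. The reader visits the locks on the path and all pieces in the chosen cells. Its message lists the $vs$ plain letters visited. Append one channel of strength $n^{\beta'}$ from Step 2. The total length is $O(n)$.

We check (5). A level-$l$ node is visited with probability $x_l/x_r\lesssim\sqrt{x_l/n}$, so (6) handles its lock as before. A position in a cell is used with probability $O(vs/n)$. It can be exposed beyond distance $4s$ only if its cell is the rightmost chosen one, which has probability $O(s/n)$. It is never exposed beyond distance $O(k)$. So (7) gives (5).

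Declare the plain letters to be the keys of the new lock. Number them consecutively and form classes by residue modulo $vs$. There are $vs\gtrsim n^{1-\alpha\beta'}$ classes. Lemma 7(a) gives (L1). By Lemma 7(b), two words from regular outcomes at distance less than $n^{\beta'}$ agree on $vs$ consecutive keys, which gives (L2). ∎

*Proof of Theorem 6.* Starting from $H(0)$, finitely many applications of Lemma 8 give a channel of length $O(n)$ and strength $n^\beta$ with $\beta>1/2$. Its mixing constant $A$ depends only on $\alpha$.

Use this channel with $\Omega=\mathcal M=\{0,1\}$ and the identity table. Take $n$ to be a small constant multiple of $T$, and pad the word to length $T$ with a constant letter. This gives an $(A,\alpha)$-mixing sequence $Y$ over a finite alphabet $\Sigma$. The sets $D_0,D_1$ each have probability at least $1/3$, and $d_H(D_0,D_1)\gtrsim T^\beta$.

Let $\mathcal Y$ consist of $\Sigma$ and all prefixes of words in $D_0$. The initial output is the empty prefix. The encoders are $g_a(u)=(u,a)$ for $a\in\Sigma$. For a proper prefix $u$, the fixed decoder maps $(u,a)$ to $ua$ if this is a prefix, and otherwise to a fixed one-letter extension of $u$ that is a prefix. Its other values are arbitrary. The loss is $0$ if the last letter of the output equals the intention, and $1$ otherwise.

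The encoder sequences spell exactly the words of $D_0$, so $\Psi(y)=d_H(y,D_0)$. Hence $\mathbb E\Psi\gtrsim T^\beta$ and $\Pr[\Psi=0]\ge1/3$.

Let the co-adaptive pair use the decoder $(u,a)\mapsto a$, with $\mathcal B$ encoding its current intention. Then $\hat L_T=0$, and $R_T=0$ whenever $\Psi=0$. Any positive $c<\beta-1/2$ gives the theorem. ∎

## 4 Conclusion

Let $\alpha_*$ be the infimum of the exponents $\alpha$ for which, for every $A$, the test holds with a constant $C(A,\alpha)$ in place of $M_T$. Theorem 1 gives only $\alpha_*\le1$. We have proved
$$
0.6339<\frac{3-\sqrt3}2\le\alpha_*\le\frac{1+\sqrt{17}}8<0.6404 .
$$
Since $\bar\eta_{ij}$ is nonincreasing in $j$, this also has a summability form. A bound on $\max_i\sum_j\bar\eta_{ij}^{\,p}$ gives a margin of order $\sqrt T$ for $p<(\sqrt{17}-1)/2\approx1.562$, and does not for $p>1+1/\sqrt3\approx1.577$.

We have not determined $\alpha_*$ exactly or optimized the constant $C$. The counterexample uses alphabets that grow with $T$, so a fixed finite alphabet may behave differently. As with the original test, applying ours requires a lower bound on the expected loss under the fixed decoder.
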